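# Spurious local minimizers in convexified semi-infinite programming and the price of removing them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible methods of αBB type replace a semi-infinite constraint by finitely many nodal constraints with an offset. We ask whether this upper bounding problem has the same local minimizers as the original one, and what it costs to ensure that it does. For twice continuously differentiable data, we count its KKT points near a nondegenerate KKT point of the original problem, on average over small linear perturbations of the objective. For a one-dimensional index set, the mean number of each Morse index converges to an explicit sum of determinants, which is the same for all asymptotically dense nodes and all vanishing offsets. In every dimension we determine when the limiting mean number of local minimizers is positive. This can happen at saddle points.

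We then study bounds that take smooth, translation invariant averages of nodal values on a lattice. Such a rule reproduces every strongly nondegenerate KKT point, with no spurious ones nearby, if and only if its covariance is constant. The infimal offset of these rules is the value of a convex program. It is at most three times the nodal offset on every lattice and equals it on rectangular lattices. On the optimal lattices in dimensions two and three, the ratios are 9/8 and 6/5. On a uniformly subdivided interval we obtain a closed-form correction that uses the same nodes and never weakens the bound.

**Keywords** Semi-infinite programming · Convexification · Spurious local minimizers · B-splines · Lattices

## 1 Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T, \tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact and $T\subset\mathbb R^p$ is compact. The functions $f$ and $g$ are twice continuously differentiable on the whole space and may be nonconvex.

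Convexification methods [8, 18, 22] obtain feasible points of (1) from a curvature bound $\nabla_t^2g\succeq-\alpha I$. For an interval $T$ with nodes $t_0<\dots<t_N$, Pang and Wu [15] follow Wang and Yuan [22] and use the upper bounding problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t_u)+\epsilon_u\le0,\ \ u=0,\dots,N. \tag{2}$$

On a uniform subdivision of length $h$, the offset is $\epsilon_u=\alpha h^2/8$. They apply a proximal bundle method to (2), and preserve feasibility by splitting subintervals into an odd number of parts. Their convergence theorems, which allow nonsmooth $f$, give first-order conditions. Two questions are natural even for smooth $f$. If a solver finds true local minimizers of (2), do they approximate local minimizers of (1)? If not, must a convexification without this defect be weaker than (2)?

The approximation of a given minimizer is well understood. Still [19] proves the rate $O(h)$ for minimizers of order two on suitable grids. Seidel and Küfer [17] accelerate an exchange method using derivatives of the lower level solution. It is also known that limits of local minimizers of approximate problems can fail to be local minimizers (see [16]). We know of no count of these points in SIP.

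The closest result comes from mechanics. Domokos, Lángi and Szabó [5] show that an equilibrium of a smooth convex curve or surface splits into a "flock" of equilibria under equidistant discretization. They compute the mean size of the flock from the principal curvatures. Random meshes on plane curves are treated in [4]. Their formulas have the form of our Theorem 1(ii) with at most two tangential variables. Our count allows arbitrary nodes and offsets, any number of variables and several active indices. For $p=1$ it also allows indefinite Hessians. A related loss of benign landscapes under sampling is studied in [21].

Our aim is to answer both questions.

- Near a nondegenerate KKT point and for $p=1$, the mean number of KKT points of (2) of each index has a limit that does not depend on the nodes or offsets (Theorem 1). The same limit holds for every $C^2$-consistent finite system of constraints. For all $p$, Theorem 1 identifies the saddle points near which the limiting mean number of local minimizers is positive.
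- Among translation invariant averaging rules on a lattice, exactly those with constant covariance avoid this defect at strongly nondegenerate points (Theorem 2). Theorem 3 determines their infimal offset, and the best lattices for $p\le3$.
- On a uniformly subdivided interval, one extra term in (2) suffices (Theorem 4).

The proof of Theorem 1 needs no equidistribution of nodes. We replace $f$ by a large convex quadratic, in the spirit of the redistributed bundle method [11], so that the KKT point becomes unique. The area formula turns this uniqueness into a polynomial identity, similar to Federer's local Steiner formula [7]. Comparing coefficients then gives the count.

The tools in Section 4 are also classical. They are Schoenberg's spline operator [14] and its monotonicity on convex functions [9], the Strang–Fix conditions [20], constant-variance dithering [10], and the cone of quadratic functions that are nonnegative on a lattice [6].

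Section 2 collects the definitions, and Section 3 proves the count. Section 4 treats averaged convexification. Examples follow in Section 5 and conclusions in Section 6.

For a symmetric matrix $Q$ and a subspace $L$, we write $\det_LQ$ and $\operatorname{ind}_LQ$ for the determinant, in an orthonormal basis, and the number of negative eigenvalues of the form $Q$ on $L$. We set $\det_{\{0\}}Q=1$. The function

$$D_j(Q,L):=|{\det}_LQ|\cdot\mathbf 1\{\operatorname{ind}_LQ=j\}$$

is continuous, since the index changes only where the determinant vanishes. The square root of the Gram determinant of a list of vectors is denoted by $\operatorname{vol}$, and Hausdorff measure by $\mathcal H^d$. Finally, $|y|_A^2:=y^TAy$ and $r^+:=\max\{r,0\}$.

## 2 Preliminaries

We first recall the reduction approach [12] and then describe the finite approximations to be studied. Problem (1) with objective $f-\langle v,\cdot\rangle$ is denoted by $P(v)$, and $v$ is called the *tilt*.

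### 2.1 Nondegenerate KKT points

**Definition 1** A feasible point $\bar x\in\operatorname{int}X$ with active indices $\bar\tau_1,\dots,\bar\tau_m$, $m\ge1$, is a *nondegenerate KKT point* if the following conditions hold.

- (N1) The $\bar\tau_i$ have disjoint compact neighborhoods $T_i$ in $T$ such that, for $x$ near $\bar x$, the function $g(x,\cdot)$ has a unique maximizer $\tau_i(x)$ on $T_i$, and $\tau_i$ is of class $C^1$.
- (N2) The functions $G_i(x):=g(x,\tau_i(x))$ have linearly independent gradients at $\bar x$, and $\nabla f(\bar x)+\sum_i\bar\lambda_i\nabla G_i(\bar x)=0$ with all $\bar\lambda_i>0$.
- (N3) $\det_ZH\ne0$ at $(\bar x,\bar\lambda)$, where $Z:=\{\nabla G_1,\dots,\nabla G_m\}^\perp$ and $H:=\nabla^2f+\sum_i\lambda_i\nabla^2G_i$.

Danskin's theorem gives $\nabla G_i(x)=\nabla_xg(x,\tau_i(x))$, so $G_i$ is of class $C^2$. The point $\bar x$ is a local minimizer exactly when $H\succ0$ on $Z$. We write

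$$\nabla^2G_i=W_i+S_i,\qquad W_i:=\nabla_x^2g(x,\tau_i(x)),\qquad S_i:=\nabla^2_{xt}g(x,\tau_i(x))\,D\tau_i(x).$$

The shift term $S_i$ has rank at most $p$. It is positive semidefinite because $G_i-g(\cdot,\tau_i(x))$ has a minimum at $x$. Put

$$W:=\nabla^2f+\sum_i\lambda_iW_i,\qquad S:=\sum_i\lambda_iS_i,\qquad Z_0:=Z\cap\ker S,$$

so that $H=W+S$. For interior indices with $\nabla_t^2g\prec0$, the space $Z_0$ consists of the tangent directions along which no active index moves to first order.

### 2.2 Finite approximations

**Definition 2** A sequence of finite systems $c_u(x)\le0$, $u\in E_N$, is *consistent* if each $c_u$ is of class $C^2$ and has a label $t_u\in T$ such that, as $N\to\infty$,

$$\max_{t\in T}\min_{u\in E_N}\|t-t_u\|\to0,\qquad \max_{u\in E_N}\|c_u-g(\cdot,t_u)\|_{C^2(X)}\to0 .$$

The problem $P(v)$ with these constraints is denoted by $P_N(v)$.

This covers (2) on arbitrary subdivisions whose lengths and offsets tend to zero. It also covers plain discretization and restriction of the right-hand side on dense grids. The constraints with $t_u\in T_i$ form *block* $i$. For a multiplier vector $\mu$, the *block sums* are $\lambda_i=\sum_{t_u\in T_i}\mu_u$.

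**Lemma 1** *Let $\bar x$ be a nondegenerate KKT point. There are open balls $U\ni\bar x$ and $V\ni0$ with the following properties for every consistent sequence.*

(a) *For $v\in\bar V$, problem $P(v)$ has exactly one KKT pair $(x(v),\lambda(v))$ with $x(v)\in\bar U$. It is of class $C^1$ in $v$ and nondegenerate, and $x(v)\in U$.*

(b) *For large $N$, every constraint that is active at a feasible point $x\in\bar U$ of $P_N$ belongs to some block $i$. Uniformly in such $x$ and $u$,*
$$G_i(x)=o(1),\qquad\nabla c_u(x)=\nabla G_i(x)+o(1),\qquad\nabla^2c_u(x)=W_i(x)+o(1). \tag{3}$$

(c) *For any fixed $C^2$ objective and convergent tilts, KKT points $x_N\in\bar U$ of the finite problems have bounded block sums $\lambda_N$. Every limit point of $(x_N,\lambda_N)$ is a KKT pair of the corresponding SIP problem.*

*Proof* Choose $\bar U\subset\operatorname{int}X$ so that (N1) and the linear independence hold on $\bar U$, and $g$ is bounded above by a negative constant on $\bar U\times(T\setminus\bigcup_iT_i)$. For small $U$ and $V$, all KKT multipliers are close to $\bar\lambda$ and hence positive. Part (a) then follows from the inverse function theorem.

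For (b), let $u_N$ in block $i$ be active at a feasible point $x_N$, with $x_N\to x$ and $t_{u_N}\to t$. Consistency gives $g(x,t)=0$ and $g(x,\cdot)\le0$ on $T$. Thus $t=\tau_i(x)$, and (3) follows by compactness. Part (c) follows from (3) and the linear independence of the $\nabla G_i$. □

By (3), the Mangasarian–Fromovitz condition holds on the feasible part of $\bar U$ for large $N$. By (a) and (c), the KKT pairs of $P_N(v)$ in $\bar U$ approach $(x(v),\lambda(v))$ uniformly in $v\in\bar V$.

Let $\mathcal M:=\{x\in U\mid G_1(x)=\dots=G_m(x)=0\}$, with the measure $d\sigma:=\operatorname{vol}(\nabla G_1,\dots,\nabla G_m)\,d\mathcal H^{n-m}$. Put $\Phi(x,\lambda):=\nabla f(x)+\sum_i\lambda_i\nabla G_i(x)$. On $\mathcal M\times\mathbb R^m$, the derivative of $\Phi$ is block triangular with respect to $Z\oplus Z^\perp$. Hence the substitution $v=\Phi(x,\lambda)$ gives

$$dv=|{\det}_ZH|\,d\lambda\,d\sigma. \tag{4}$$

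## 3 Counting the KKT points

Fix a nondegenerate KKT point and a consistent sequence. Let $N$ be large, and order $E_N$. We temporarily allow any $C^2$ objective $\tilde f$.

The multipliers of a KKT point $x\in U$ form a compact polytope. Select the lexicographically smallest one, $\mu$, and let $J$ be its support. With $L_J(x):=\{\nabla c_u(x)\mid u\in J\}^\perp$, the *index* of $x$ is

$$\operatorname{ind}_{L_J(x)}\Big(\nabla^2\tilde f+\sum_u\mu_u\nabla^2c_u\Big).$$

Under linear independence and strict complementarity this is the usual Morse index.

Call $\delta\in\mathbb R^{E_N}$ a *$J$-relation* at $x$ if it is supported on the active constraints, is nonnegative outside $J$, and satisfies $\sum_u\delta_u\nabla c_u(x)=0$. Let $M_J$ be the set of feasible $x\in U$ at which all $u\in J$ are active and no $J$-relation is lexicographically negative. This set is Borel, since its definition is semialgebraic in the constraint values and gradients. It does not depend on $\tilde f$.

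For $\phi\in C_c(U\times(0,\infty)^m)$, let $I_{N,j}(\tilde f,\phi)$ be the integral over all tilts $v\in\mathbb R^n$ of $\sum\phi(x,\lambda)$, where the sum runs over the KKT points of index $j$.

**Lemma 2** *We have*
$$I_{N,j}(\tilde f,\phi)=\sum_J\int_{M_J}\int_{\mu>0}\phi(x,\lambda)\,D_j\Big(\nabla^2\tilde f+\sum_{u\in J}\mu_u\nabla^2c_u,\,L_J\Big)\operatorname{vol}\big((\nabla c_u)_{u\in J}\big)\,d\mu\,d\mathcal H^{n-|J|}. \tag{5}$$
*For almost every $v$, the local minimizers in $U$ are exactly the KKT points of index $0$, and they are strict.*

*Proof* A multiplier with support $J$ is lexicographically smallest exactly when $x\in M_J$. If $x\in M_J$, the gradients indexed by $J$ are independent, since otherwise one of two opposite relations supported in $J$ would be lexicographically negative. Thus $M_J$ lies in a $C^2$ manifold $\tilde M_J\subset\{c_u=0,\ u\in J\}$ with tangent spaces $L_J$.

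The KKT points therefore correspond one-to-one to the solutions $(J,x,\mu)$ of
$$\nabla\tilde f(x)+\sum_{u\in J}\mu_u\nabla c_u(x)=v,\qquad x\in M_J,\quad\mu>0.$$
The Jacobian of the left-hand side is computed as in (4), and the area formula gives (5).

The area formula also shows that null sets and critical sets have null images. So for almost every $v$, each solution has a nonsingular Hessian on $L_J$, and $x$ is a density point of $M_J$ in $\tilde M_J$.

If the index is $0$, the second-order sufficient condition holds. If the index is positive, the restriction of the objective to $\tilde M_J$ has a direction of negative curvature at its critical point $x$. It is then smaller than its value at $x$ on a set of positive lower density at $x$. This set meets the feasible set $M_J$ arbitrarily close to $x$. □

Only sets $J$ that meet every block contribute to (5). For these, let $k_i+1$ be the number of elements of $J$ in block $i$, and write $k!:=\prod_ik_i!$ and $\lambda^k:=\prod_i\lambda_i^{k_i}$. Define a measure $\nu_N$ on triples $(x,k,L)$ by

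$$\int\varphi\,d\nu_N:=\sum_J\frac1{k!}\int_{M_J}\varphi(x,k,L_J(x))\operatorname{vol}\big((\nabla c_u)_{u\in J}\big)\,d\mathcal H^{n-|J|}.$$

Here $(k,L)$ ranges over a compact space, and $\dim L=n-m-\sum_ik_i$.

**Lemma 3** *The measures $\nu_N$ are uniformly bounded over compact subsets of $U$. Every vague limit point has the form $d\nu_x(k,L)\,d\sigma(x)$. For $\sigma$-almost every $x$, all $\lambda$ and all symmetric $Q$,*
$$\int\lambda^k\,{\det}_LQ\;d\nu_x(k,L)={\det}_{Z}\Big(Q+\sum_i\lambda_iS_i(x)\Big). \tag{6}$$

*Proof* Fix $\phi$, and take $\tilde f(x)=\frac12x^TQx$ with $Q\succeq(\eta+1)I$. Choose $\eta$ so large that the Lagrangians of the finite problems and of the reduced SIP problem have Hessians $\succeq I$ on $\bar U$ whenever $\lambda$ lies in the projection of $\operatorname{supp}\phi$.

A KKT point whose pair lies in $\operatorname{supp}\phi$ is then the unique minimizer over the feasible part of $\bar U$, and it has index $0$. So the sum defining $I_{N,0}$ has at most one nonzero term, and it vanishes for $v$ outside a fixed bounded set.

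We next compute the limit of this sum for fixed $v$. If the SIP problem has no KKT pair in $\operatorname{supp}\phi$, the sum is eventually zero by Lemma 1(c). Suppose that it has such a pair $(x,\lambda)$. By linear independence, $x$ is a limit of strictly feasible points, each of which is feasible for $P_N$ when $N$ is large. Hence the minimizers $x_N$ of the finite problems over $\bar U$ converge to $x$. They are eventually KKT points, and their block sums converge to $\lambda$. Thus the sum tends to $\phi(x,\lambda)$.

Dominated convergence and (4) now give
$$I_{N,0}(\tilde f,\phi)\to\int_{\mathcal M}\int\phi\;{\det}_Z\Big(Q+\sum_i\lambda_i(W_i+S_i)\Big)\,d\lambda\,d\sigma. \tag{7}$$

Passing to block sums maps $d\mu$ to $\lambda^k\,d\lambda/k!$. Take $\phi=\phi_1(x)\phi_2(\lambda)\ge0$ with a fixed $\phi_2\ne0$, and $Q=(\eta+1)I$. The determinants in (5) are at least $1$, so (7) yields
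$$\limsup_N\int\phi_1\,d\nu_N\le C\int\phi_1\,d\sigma .$$
This proves the local bound. It also shows that a limit $\nu$ disintegrates as $d\nu_x\,d\sigma$, with $\nu_x$ of bounded mass.

Along a subsequence with $\nu_N\to\nu$, formulas (3) and (5) and the continuity of $D_j$ give, for every objective $\tilde f$,
$$I_{N,j}(\tilde f,\phi)\to\int_{\mathcal M}\int\phi\int\lambda^kD_j\Big(\nabla^2\tilde f+\sum_i\lambda_iW_i,\,L\Big)\,d\nu_x\,d\lambda\,d\sigma. \tag{8}$$

Compare (7) and (8) for the quadratic objective. For $Q\succeq(\eta+1)I$ we have $D_0=\det_L$ on $\operatorname{supp}\phi$. The two resulting expressions are polynomials in $Q$ that agree on an open set, so they agree for all $Q$. Using countably many $\phi_2$ and $Q$, we obtain for almost every $x$ the identity
$$\int\lambda^k\,{\det}_L\Big(Q+\sum_i\lambda_iW_i\Big)d\nu_x={\det}_Z\Big(Q+\sum_i\lambda_i(W_i+S_i)\Big)$$
between polynomials in $(\lambda,Q)$. Replacing $Q$ by $Q-\sum_i\lambda_iW_i(x)$ gives (6). □

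Let $n_{N,j}(v)$ be the number of KKT points of $P_N(v)$ in $U$ with index $j$. By Lemma 2, $n_{N,0}(v)$ is the number of local minimizers in $U$ for almost every $v$.

**Theorem 1** *Let $\bar x$ be a nondegenerate KKT point and let the approximation be consistent. Every subsequence has a further subsequence along which*
$$\int_V\psi\,n_{N,j}\,dv\to\int_V\psi\,\kappa_j\,dv\qquad\text{for all }\psi\in C_c(V)\text{ and all }j,$$
*with bounded functions $\kappa_j$. For almost every $v$ the following hold, with all matrices and subspaces evaluated at $(x(v),\lambda(v))$.*

(i) *Suppose that every $S_i$ has rank at most one, as is always the case for $p=1$. Write the form $\lambda_iS_i$ on $Z$ as $b_ib_i^T$ with $b_i\in Z$, and let $Z_I:=\{d\in Z\mid\langle b_i,d\rangle=0,\ i\in I\}$. Then*
$$\kappa_j=\frac1{|\det_ZH|}\sum_{I\subseteq\{1,\dots,m\}}\operatorname{vol}\big((b_i)_{i\in I}\big)^2\,D_j(W,Z_I).$$

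(ii) *If $W\preceq0$ on $Z$, then for any $p$,*
$$\sum_j\kappa_j\,\zeta^j=\frac{\det_Z(S-\zeta W)}{|\det_ZH|}.$$

(iii) *In all cases, $\kappa_0>0$ if and only if $W\succ0$ on $Z_0$. If so, then*
$$\kappa_0\ge\frac{\det_{Z_0}W\cdot\det_{Z\cap Z_0^\perp}S}{|\det_ZH|}.$$

*If the hypothesis of (i) or (ii) holds throughout $V$, the whole sequence converges, and its limit does not depend on the approximation.*

*Proof* Pass to a subsequence with $\nu_N\to\nu$. Let $\chi\in C_c(U\times(0,\infty)^m)$ be nonnegative and equal to $1$ near $\{(x(v),\lambda(v))\mid v\in\bar V\}$. For large $N$,
$$\int_Vn_{N,j}\,dv\le I_{N,j}(f,\chi)=O(1).$$

Put $\phi:=\chi\cdot(\psi\circ\Phi)$. By (3), a KKT pair of $P_N(v)$ in $\operatorname{supp}\chi$ satisfies $\Phi(x,\lambda)=v+o(1)$. Therefore $\int\psi\,n_{N,j}\,dv=I_{N,j}(f,\phi)+o(1)$. Formulas (8) and (4) give the asserted convergence with
$$\kappa_j(v)=\frac1{|\det_ZH|}\int\lambda^kD_j(W,L)\,d\nu_{x(v)}(k,L). \tag{9}$$

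It remains to extract information from (6). If $P_L$ is the orthogonal projection onto $L$, then $\det_L(I\pm ee^T)=1\pm\|P_Le\|^2$.

First compare $Q=I$ with $Q=I+ee^T$ for $e\perp Z$. The right-hand side of (6) is unchanged, so $L\subseteq Z$ almost everywhere. Next take $Q=I-ee^T$ for a unit vector $e\in Z_0$. The right-hand side vanishes, so $e\in L$ almost everywhere. Thus $Z_0\subseteq L\subseteq Z$.

Now take $Q=\varepsilon I$ and compare the lowest powers of $\varepsilon$. This gives
$$\int_{\{L=Z_0\}}\lambda^k\,d\nu_x={\det}_{Z\cap Z_0^\perp}S>0 .$$
Part (iii) follows from (9).

If $W\preceq0$ on $Z$, then $\sum_j\zeta^jD_j(W,L)=\det_L(-\zeta W)$ for every $L\subseteq Z$. Part (ii) is then (6) with $Q=-\zeta W$.

For (i), write the form $S_i$ on $Z$ as $\hat b_i\hat b_i^T$, so that $b_i=\sqrt{\lambda_i}\,\hat b_i$. The matrix determinant lemma and Jacobi's identity for complementary minors give
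$${\det}_Z\Big(Q+\sum_i\lambda_i\hat b_i\hat b_i^T\Big)=\sum_I\Big(\prod_{i\in I}\lambda_i\Big)\operatorname{vol}\big((\hat b_i)_{i\in I}\big)^2\,{\det}_{Z_I}Q .$$
Compare the coefficients of $\lambda^k$ in (6). With $Q=I$, we see that $\nu_x$ charges only indicator vectors $k$ of sets $I$, with mass $\operatorname{vol}((\hat b_i)_{i\in I})^2$. With $Q=I+ee^T$ and $e\perp Z_I$, we see that this mass lies on subspaces $L\subseteq Z_I$. If the mass is nonzero, then $\dim L=\dim Z_I$, so $L=Z_I$. Substitution in (9) proves (i). □

**Corollary 1** *Suppose that the nondegenerate KKT point $\bar x$ is not a local minimizer, but $W\succ0$ on $Z_0$ at $\bar x$. The latter is automatic if $Z_0=\{0\}$. After shrinking $V$, no problem $P(v)$ with $v\in V$ has a local minimizer in $U$. Nevertheless, for every consistent approximation, every nonempty open $V'\subseteq V$ and all large $N$, problem $P_N(v)$ has a strict local minimizer in $U$ for a set of $v\in V'$ of positive measure.*

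*Proof* The index of $H$ on $Z$ is locally constant. The condition $W\succ0$ on $Z_0$ persists near $v=0$, because kernels are upper semicontinuous. If the last assertion failed along a subsequence, then $\kappa_0$ would vanish on $V'$, contrary to Theorem 1(iii). □

## 4 Convexification by averaging

Corollary 1 shows that changing the nodes or offsets cannot remove the defect. We therefore keep the nodal values but combine them with weights that vary with $t$.

**Assumption 1** The set $T$ is a polytope with nonempty interior. For some $\alpha>0$, we have $\nabla_t^2g\succeq-\alpha I$ on $X\times T'$, where $T'$ is a convex neighborhood of $T$.

### 4.1 Faithful rules

Let $F_i$ be the face of $T$ that contains $\bar\tau_i$ in its relative interior. We call a nondegenerate KKT point *strongly nondegenerate* if, for every $i$, the gradient $\nabla_tg(\bar x,\bar\tau_i)$ lies in the relative interior of the normal cone of $T$ at $\bar\tau_i$, and $\nabla_t^2g(\bar x,\bar\tau_i)$ is negative definite along $F_i$.

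**Lemma 4** *Let $\bar x$ be strongly nondegenerate, and let $g_h\to g$ in $C^1(X\times T)$ as $h\to0$. Let $r_{h,i}$ be the restriction of $g_h-g$ to a fixed neighborhood of $(\bar x,\bar\tau_i)$ in $\mathbb R^n\times F_i$. Suppose that the Lipschitz constants of $\nabla r_{h,i}$ tend to zero.*

*Then, for small $h$, problem (1) with $g_h$ in place of $g$ has exactly one KKT point $x_h$ in a fixed neighborhood of $\bar x$. This point is a local minimizer if and only if $\bar x$ is one, and $\|x_h-\bar x\|=O(\max_i\|r_{h,i}\|_{C^1})$.*

*Proof* Below, $\varepsilon$ can be made arbitrarily small by shrinking the neighborhood and then $h$.

The maximizers of $g_h(x,\cdot)$ on $T_i$ are close to $\bar\tau_i$. They lie in $F_i$, because $\nabla_tg(\bar x,\bar\tau_i)$ is not orthogonal to any larger face. Strong concavity along $F_i$ gives a unique maximizer $\tilde\tau_i(x)$, with value $\tilde G_i(x)$. Subtracting the stationarity equations along $F_i$ at $x$ and $x'$, we find
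$$\tilde\tau_i(x')-\tilde\tau_i(x)=D\tau_i(\bar x)(x'-x)+O(\varepsilon\|x'-x\|).$$
Since $\nabla\tilde G_i(x)=\nabla_xg_h(x,\tilde\tau_i(x))$, it follows that
$$\nabla\tilde G_i(x')-\nabla\tilde G_i(x)=\nabla^2G_i(\bar x)(x'-x)+O(\varepsilon\|x'-x\|). \tag{10}$$

All nearby KKT points have multipliers close to $\bar\lambda$. Hence they solve $\nabla f+\sum_i\lambda_i\nabla\tilde G_i=0$ and $\tilde G_i=0$. By (10) and (N3), this system is a small Lipschitz perturbation of a nonsingular linear system. Its residual at $(\bar x,\bar\lambda)$ is $O(\max_i\|r_{h,i}\|_{C^1})$. The contraction principle gives existence, uniqueness and the error bound.

By (10), the Lagrangian changes by $\frac12d^THd+O(\varepsilon\|d\|^2)$ from $x_h$ to $x_h+d$. The critical cone at $x_h$ is a subspace close to $Z$. If $H\succ0$ on $Z$, the usual second-order sufficiency argument shows that $x_h$ is a strict local minimizer. Otherwise $H$ has a negative direction in $Z$, and $f$ decreases along a $C^1$ curve in $\{\tilde G_1=\dots=\tilde G_m=0\}$. □

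**Definition 3** An *averaging rule* on a lattice $\Lambda\subset\mathbb R^p$ is a compactly supported function $w\ge0$ with Lipschitz gradient such that, for all $s\in\mathbb R^p$,
$$\sum_{u\in\Lambda}w(s-u)=1,\qquad\sum_{u\in\Lambda}w(s-u)\,u=s .$$
Its *covariance* and its *cost* are
$$\Sigma(s):=\sum_{u\in\Lambda}w(s-u)(u-s)(u-s)^T,\qquad\omega:=\max_s\operatorname{tr}\Sigma(s).$$

A rule defines the function

$$g_h(x,t):=\mathcal A_hg(x,t)+\frac{\alpha h^2}2\,\omega,\qquad\mathcal A_hg(x,t):=\sum_{u\in\Lambda}w(t/h-u)\,g(x,hu). \tag{11}$$

Jensen's inequality for the convex function $g(x,\cdot)+\frac\alpha2\|\cdot-t\|^2$ gives $g\le g_h$ on $X\times T$ for small $h$. The example $g=-\frac\alpha2\|t\|^2$ shows that no smaller constant is valid. We call the rule *faithful* if, for every problem satisfying Assumption 1, the conclusions of Lemma 4 hold at every strongly nondegenerate KKT point.

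**Theorem 2** *An averaging rule is faithful if and only if its covariance is constant. In that case, $\|x_h-\bar x\|=O(h^2)$ whenever $g$ is of class $C^3$.*

*If the covariance is not constant, there is a problem with $n=2$ and a strongly nondegenerate KKT point that is not a local minimizer but is a limit of local minimizers of the averaged problems.*

*Proof* Suppose that $\Sigma$ is constant. Then $\mathcal A_hP-P$ is constant for every quadratic polynomial $P(x,t)$. Let $P$ be the second-order Taylor polynomial of $g$ at $(x_0,t_0)$, and put $r=g-P$. At $(x_0,t_0)$, the first and second derivatives of $g_h-g$ equal those of $\mathcal A_hr$, wherever the latter exist.

At the boundedly many nodes involved, we have $r=o(h^2)$, $\nabla_xr=o(h)$ and $\nabla_x^2r=o(1)$, locally uniformly in $(x_0,t_0)$. Each derivative of a weight contributes a factor $O(1/h)$. Hence $\nabla(g_h-g)=o(h)$, and $\nabla^2(g_h-g)=o(1)$ almost everywhere. Also $g_h-g=O(h^2)$, so Lemma 4 applies. If $g$ is of class $C^3$, the same calculation gives $\nabla(g_h-g)=O(h^2)$.

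Now suppose that $\Sigma$ is not constant. Choose $0\prec A\preceq\alpha I$ such that $\varphi(s):=\frac12\operatorname{tr}(A\Sigma(s))$ is not constant, and put
$$e(s):=\min_{s'}\Big\{\tfrac12|s'-s|_A^2+\varphi(s')\Big\}.$$
The function $e$ is continuous and $\Lambda$-periodic. It equals $\min\varphi$ exactly where $\varphi$ does, so it is not constant. The lines $\mathbb Rd$ with $d\in\Lambda$ are dense. Hence, for some $d\in\Lambda$, the $1$-periodic function $r\mapsto e(rd)$ is not constant.

Let $T=[-1,1]^p$, $x=(y,z)\in\mathbb R^2$ and
$$f=z-\tfrac\beta2y^2,\qquad g=-\tfrac12|t-yd|_A^2-z,\qquad\beta>0 .$$
Near the origin the feasible set is $z\ge0$. The origin is strongly nondegenerate, with $H=-\beta$ on $Z$. For small $y$ and $h$, the averaged constraint is $z\ge h^2(\alpha\omega/2-e(yd/h))$. Eliminating $z$ and putting $y=hr$, we are left, up to a constant, with $h^2(-e(rd)-\beta r^2/2)$.

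Let $r_1$ minimize $e(rd)$. For small $\beta$, the minimum of the reduced objective over $[r_1,r_1+1]$ is attained at an interior point $r^*$, which does not depend on $h$. Thus $y=hr^*$ gives a local minimizer for every small $h$. □

### 4.2 The least offset

Let $R_A:=\max_s\min_{u\in\Lambda}|u-s|_A$ be the covering radius in the norm $|\cdot|_A$, and let $R:=R_I$.

If one bounds $g$ by its largest nodal value, as in (2), the least valid offset is $\frac\alpha2h^2R^2$. Sufficiency follows from Jensen's inequality on a Delaunay cell, and necessity from a concave quadratic centered at a deepest hole. For $\Lambda=\mathbb Z$ this is $\alpha h^2/8$.

Let $\omega^*(\Lambda)$ be the infimum of the costs of faithful rules. The price of faithfulness is then $\omega^*/R^2$. We write $\Lambda^*$ for the dual lattice and $m_2$ for the mean of $\|s\|^2$ over the Voronoi cell.

**Theorem 3** *For every lattice,*
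$$\omega^*(\Lambda)=\min_{\Sigma\in\mathcal K}\operatorname{tr}\Sigma,\qquad\mathcal K:=\{\Sigma=\Sigma^T\mid\operatorname{tr}(A\Sigma)\ge R_A^2\ \text{ for all }A\succ0\}.$$
*Moreover, the following statements hold.*

(a) *$R^2\le\omega^*\le3m_2\le3R^2$. On a rectangular lattice, the cost $R^2$ is attained by a faithful rule.*

(b) *If $p\le3$, then $\mathcal K=\{\Sigma\mid\xi^T\Sigma\xi\ge\frac14\text{ for all }\xi\in\Lambda^*\setminus\{0\}\}$.*

(c) *Among lattices of given determinant, $\omega^*$ is minimized exactly by the hexagonal lattice for $p=2$ and by the body-centered cubic lattice for $p=3$. For these lattices, $\omega^*/R^2$ equals $9/8$ and $6/5$, respectively.*

*Proof* Suppose that probability weights on $\Lambda$ have mean $s$ and the same covariance $\Sigma$ for every $s$. Taking for $s$ a deepest hole in the norm $|\cdot|_A$ gives $\operatorname{tr}(A\Sigma)\ge R_A^2$. Thus $\Sigma\in\mathcal K$. No smoothness is used here.

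Conversely, let $\Sigma\in\mathcal K$ and $\Sigma'=\Sigma+\varepsilon I$ with $\varepsilon>0$. We claim that, for every $s$,
$$(s,\,ss^T+\Sigma')\in\operatorname{int}\operatorname{conv}\{(u,uu^T)\mid u\in\Lambda\}. \tag{12}$$
Otherwise, separation gives a nonconstant function $q(u)=u^TAu+\langle b,u\rangle+c$ that is nonnegative on $\Lambda$ and satisfies $q(s)+\operatorname{tr}(A\Sigma')\le0$. Nonnegativity forces $A\succeq0$ and $A\ne0$.

For $\delta>0$, the function $q+\delta\|\cdot-s\|^2$ is nonnegative at a lattice point nearest to its minimizer in the norm of $A+\delta I$. Hence
$$q(s)\ge-R_{A+\delta I}^2\ge-\operatorname{tr}((A+\delta I)\Sigma).$$
Letting $\delta\to0$ gives $q(s)+\operatorname{tr}(A\Sigma')\ge\varepsilon\operatorname{tr}A>0$, a contradiction.

The point in (12) lies in the interior of the convex hull of finitely many of the $(u,uu^T)$. So near each $s$ there are finitely many smooth positive weights with mean $s$ and covariance $\Sigma'$. Cover a closed fundamental cell by finitely many such neighborhoods, with weights $\pi_{l,u}$. Choose smooth functions $\chi_l\ge0$, compactly supported in these neighborhoods, with $\sum_l\sum_{u\in\Lambda}\chi_l(s-u)=1$. The moment conditions are linear in the weights and invariant under translation. Therefore
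$$w(s):=\sum_l\sum_{u\in\Lambda}\chi_l(s+u)\,\pi_{l,u}(s+u)$$
is an averaging rule with constant covariance $\Sigma'$. Theorem 2 now gives the formula for $\omega^*$. The minimum over $\mathcal K$ is attained because $\mathcal K$ is closed, consists of positive semidefinite matrices, and is nonempty by the proof of (a).

(a) The lower bound is the case $A=I$. Let $\chi$ be the uniform probability density on the Voronoi cell, and put $w:=\det\Lambda\cdot\chi*\chi*\chi$. This function is continuous and compactly supported. Since the cell tiles space, $\hat\chi$ vanishes on $\Lambda^*\setminus\{0\}$. Hence $\hat w$ and its derivatives of order at most two vanish there.

For a polynomial $P$ of degree at most two, the periodic function $\sum_uP(u-s)w(s-u)$ therefore has no nonconstant Fourier mode. Since $\chi$ is even, it equals $\int P\cdot(\chi*\chi*\chi)$. Thus the weights sum to one, have mean $s$, and have a constant covariance of trace $3m_2$. By the first paragraph, this covariance lies in $\mathcal K$. Clearly $m_2\le R^2$.

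On a rectangular lattice with sides $\ell_1,\dots,\ell_p$, this $w$ is the tensor product quadratic B-spline. Its gradient is Lipschitz and its cost is $\sum_i\ell_i^2/4=R^2$.

(b) Let $\xi\in\Lambda^*\setminus\{0\}$ and $A=\xi\xi^T+\delta I$. A point with $\langle\xi,s\rangle=\frac12$ shows that $R_A^2\ge\frac14$. Letting $\delta\to0$ gives one inclusion, for every $p$.

For the converse we use Selling's theorem [2]. If $p\le3$ and $A\succ0$, there is a basis $v_1,\dots,v_p$ of $\Lambda$ such that, with $v_0:=-\sum_{i\ge1}v_i$, all the numbers $\rho_{ij}:=-v_i^TAv_j$ with $i<j$ are nonnegative. Moreover,
$$\Big|\sum_{i=0}^pz_iv_i\Big|_A^2=\sum_{i<j}\rho_{ij}(z_i-z_j)^2 .$$
Thus $A=\sum_{i<j}\rho_{ij}\xi_{ij}\xi_{ij}^T$, where $\xi_{ij}\in\Lambda^*\setminus\{0\}$ is the functional $z_i-z_j$.

Given $s=\sum_is_iv_i$, put $z_i=\lfloor s_i+\theta\rfloor$ with $\theta$ uniform on $[0,1]$. The difference $z_i-z_j$ has mean $s_i-s_j$ and takes at most two consecutive values, so its variance is at most $\frac14$. Consequently, $R_A^2\le\frac14\sum\rho_{ij}\le\operatorname{tr}(A\Sigma)$ whenever $\Sigma$ satisfies the inequalities in (b).

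(c) Normalize $\det\Lambda=1$, and let $\gamma_p$ be Hermite's constant. For $\Sigma\in\mathcal K$,
$$\tfrac14\le\inf_{\xi\in\Lambda^*\setminus\{0\}}\xi^T\Sigma\xi\le\gamma_p(\det\Sigma)^{1/p}\le\gamma_p\operatorname{tr}\Sigma/p .$$
Equality throughout requires that $\Sigma$ be scalar and that $\Lambda^*$ be a densest packing lattice. In that case $\Sigma=I/(4\gamma_p)$ lies in $\mathcal K$ by (b). The densest packing lattices for $p=2,3$ are uniquely the hexagonal and the face-centered cubic lattice [3]. Their duals are the lattices in the statement.

For the hexagonal lattice with unit edges, the minimal squared length in $\Lambda^*$ is $4/3$. So $\omega^*=3/8$, while $R^2=1/3$. For $\mathbb Z^3\cup(\mathbb Z^3+(\frac12,\frac12,\frac12))$, the minimal squared length in $\Lambda^*$ is $2$. So $\omega^*=3/8$, while $R^2=5/16$. □

**Remark 1** The two lattices in (c) also minimize $R$ at given determinant [3]. The factors $9/8$ and $6/5$ therefore remain valid when the lattice is optimized on both sides. Part (a) contains the inequality $R^2\le3m_2$, which was conjectured by Haviv, Lyubashevsky and Regev and first proved by Magazinov [13].

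### 4.3 A closed form on an interval

Let $T=[t_0,t_N]$ be divided into $N\ge2$ parts of length $h$, and write $g_u=g(x,t_u)$. For $0<u<N$, put
$$d_u^\pm:=(g_u-g_{u\pm1})^+,\qquad\theta_u:=\frac{d_u^-d_u^+}{2(d_u^-+d_u^+)},$$
with $0/0:=0$. Put $\theta_0=\theta_N=0$. The corrected bound is

$$\tilde G_N(x):=\max_{0\le u\le N}\{g_u-\theta_u\}+\frac{\alpha h^2}8 . \tag{13}$$

**Theorem 4** *Suppose that $\nabla_t^2g\ge-\alpha$ on $X\times T$, with $\alpha\geq 0$. Then the following statements hold on $X$.*

(a) *$\max_{t\in T}g(x,t)\le\tilde G_N(x)\le\max_ug_u+\alpha h^2/8$.*

(b) *$\tilde G_{qN}\le\tilde G_N$ for every odd $q$.*

(c) *$\tilde G_N$ is lower-$C^2$. It is convex if all the functions $g(\cdot,t_u)$ are convex.*

(d) *Near each strongly nondegenerate KKT point $\bar x$ and for large $N$, the problem of minimizing $f$ subject to $\tilde G_N\le0$ has exactly one KKT point $x_N$. It is a local minimizer if and only if $\bar x$ is one. Moreover $x_N\to\bar x$, at the rate $O(h^2)$ if $g$ is of class $C^3$.*

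*Proof* For $t=t_u+rh$ with $0<u<N$ and $|r|\le\frac12$, define
$$\mathcal A_hg:=\tfrac12(\tfrac12-r)^2g_{u-1}+(\tfrac34-r^2)g_u+\tfrac12(\tfrac12+r)^2g_{u+1}.$$
On the two remaining half intervals, use linear interpolation between the two nearest nodes. This gives a $C^1$ spline whose weights are nonnegative and have mean $t$. Their variance is $h^2/4$ on the interior pieces and at most $h^2/4$ on the end pieces.

We first show that
$$\max_{t\in T}\mathcal A_hg=\max_u\{g_u-\theta_u\}. \tag{14}$$
On piece $u$, the derivative runs linearly from $(g_u-g_{u-1})/h$ to $(g_{u+1}-g_u)/h$. If $g_u\ge g_{u\pm1}$, the maximum on this piece is $g_u-\theta_u$. The leftmost maximizer of $\mathcal A_hg$ is an endpoint of $T$ or lies on such a piece. This proves "$\le$".

At any other interior node, $\theta_u=0$ and $g_u<g_{u'}$ for some neighbor $u'$. Since $\theta_{u'}\le\frac12(g_{u'}-g_u)$, the right-hand side of (14) is not attained at $u$. This proves "$\ge$".

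Parts (a) and (c) follow from (14), Jensen's inequality and the nonnegativity of the weights. For (d), apply Lemma 4 to $g_h=\mathcal A_hg+\alpha h^2/8$, which converges to $g$ in $C^1$. At interior active indices, the required estimates are those in the proof of Theorem 2. At an endpoint of $T$, the difference $g_h-g$ does not depend on $x$.

For (b), put $\varphi(t)=g(x,t)+\frac\alpha2t^2$, which is convex. Then
$$g_h=\mathcal A_h\varphi-\tfrac\alpha2t^2+\tfrac\alpha2\Big[\big((t_0+\tfrac h2-t)^+\big)^2+\big((t-t_N+\tfrac h2)^+\big)^2\Big].$$
The bracket is nondecreasing in $h$, so it suffices to prove that $\mathcal A_{h/q}\varphi\le\mathcal A_h\varphi$.

Since $q$ is odd, every coarse midpoint is a fine midpoint. Hence $\varsigma:=\mathcal A_h\varphi$ is also a spline on the fine subdivision, linear on the end pieces. It can be written as $\varsigma=\mathcal A_{h/q}c$, where
$$c(t')=\varsigma(t')-\frac{h^2}{8q^2}\,\varsigma''(t')$$
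at each fine node $t'$. If $t'=t_u+rh$ lies in an interior coarse piece, then $|r|\le\frac12-\frac1{2q}$. In this case $c(t')$ combines $\varphi(t_{u\pm1})$ and $\varphi(t_u)$ with the weights
$$\tfrac12(\tfrac12\pm r)^2-\tfrac1{8q^2}\ge0,\qquad\tfrac34-r^2+\tfrac1{4q^2}\ge0 .$$
These weights sum to one and have mean $t'$, so $c(t')\ge\varphi(t')$. On the end pieces, $c$ is a linear interpolant of $\varphi$, and the same inequality holds. The nonnegativity of the fine weights completes the proof. □

Thus the offset $\alpha h^2/8$ and the odd refinement used in [15] are exactly those of a quadratic B-spline. Problem (2) bounds this spline by its largest coefficient, whereas (13) takes its true maximum.

## 5 Examples

**Example 1** Let $x=(y,z)$, $T=[-1,1]$, $\alpha=1$, $\beta>1$ and
$$f=z-\tfrac\beta2y^2,\qquad g=ty-\tfrac12t^2-z .$$
Near the origin, the feasible set is $z\ge y^2/2$, and the origin *maximizes* $f$ along its boundary. On $Z$ we have $W=-\beta$ and $S=1$. Theorem 1 gives $\kappa_0(0)=1/(\beta-1)$ and $\kappa_1(0)=\beta/(\beta-1)$ for every consistent approximation.

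On a uniform subdivision, no averaging is needed to see these minimizers. The feasible set of (2) has a vertex above each midpoint $y$. The two one-sided slopes of the objective along the boundary there are $(1-\beta)y\mp h/2$. Hence the vertex is a strict local minimizer whenever $(\beta-1)|y|<h/2$.

For $\beta=1.01$, problem (2) therefore has at least 99 strict local minimizers near the origin for every small $h$, while (1) has none. The corrected bound (13) equals $y^2/2-z$ near the origin and creates none. Taking $m$ independent copies on disjoint index intervals gives $\kappa_0(0)=(\beta-1)^{-m}$.

**Example 2** For $p\ge2$ and indefinite $W$, the count can depend on the grid. Let $y\in\mathbb R^2$, $T=[-1,1]^2$ and
$$f=z+y_1^2-y_2^2,\qquad g=\langle t,y\rangle-\tfrac12\|t\|^2-z .$$
Use a square grid with orthonormal axes $e_1,e_2$ and a constant offset. Near the origin, the edges of the discretized feasible set project onto lines parallel to $e_1$ or $e_2$. So $\nu_x$ charges only two lines. By (6), their masses depend continuously on $x$ and equal $1$ at the origin.

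With $W=\operatorname{diag}(2,-2)$ on $Z$, formula (9) gives
$$\kappa_0(0)=\tfrac13\big(1+(e_1^TWe_1)^++(e_2^TWe_2)^+\big).$$
This equals $1$ for the coordinate grid and $1/3$ after a rotation by $45^\circ$. The second value attains the lower bound in Theorem 1(iii).

## 6 Conclusions

Near a nondegenerate KKT point, the upper bounding problem can have local minimizers that the SIP problem lacks. For a one-dimensional index set, their limiting mean number is the same for every consistent finite approximation. At strongly nondegenerate points, averaging with constant covariance removes them. This costs nothing on rectangular grids and at most a factor of three in the infimal offset on any lattice.

The results have the following limits. Theorem 1 counts in the mean over tilts and makes no claim for an individual tilt. Theorems 2 and 3 concern translation invariant rules, which use nodes in a neighborhood of $T$. We have not shown that $\omega^*$ is attained on nonrectangular lattices. For $p\ge2$, the averaged bound must still be maximized over $T$, although this needs no further evaluations of $g$. Faithful bounds on locally refined subdivisions remain to be studied.
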